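# Replication-Robust Payoff-Allocation Against Cartels of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Data marketplaces pay sellers for a good that can be copied at no cost. Han et al. characterised the marginal-contribution payoffs under which one seller, in a submodular market, cannot profit from exact replicas of its own dataset. Sellers can also collude and copy each other's records. We give a necessary and sufficient condition under which no cartel, of any size, can raise its total payoff by copying any of its members' records to any of its old or new identities. The condition refines that of Han et al., and for semivalues the two are equivalent. Thus every replication-robust semivalue, including the Banzhaf value, resists all such attacks. We bound the cartel's loss from copying and find the exact worst-case gain under every other semivalue. We also show where the guarantee ends. A cartel of $m$ sellers that merges away $d$ accounts can multiply its Banzhaf payoff by at most $2^d(m-d)/m$, and this factor is optimal. A semivalue resists synthetic data from cartels of size $m$ exactly when its mixing measure is supported on $[(m+1)^{-1/m},1]$.

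## 1 Introduction

A machine learning data market trains a model on the data of several sellers and pays each seller for its contribution. The usual payoffs are weighted sums of marginal contributions, such as the Shapley and Banzhaf values. Since data and identities are cheap to duplicate, a seller may try to be paid several times for one dataset.

Han et al. [6, Theorem 4.1; 7] determined when this fails. In submodular markets, replication is unprofitable exactly when the weights satisfy a family of prefix-sum inequalities. Their theorem concerns one attacker who makes exact replicas of its whole dataset.

A group of sellers has many more options. Its members can exchange records, open identities that mix parts of several datasets, and compensate each other afterwards. A member who receives copies can earn more than before, so the single-attacker theorem cannot be applied member by member. One has to show that the gains of some identities are offset by the losses of others.

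Our contributions are as follows.

1. We give an exact condition for robustness against all copying within cartels, and show that two elementary attacks decide it (Theorem 4.1). Under this condition, a cartel earns at most the sum of what its members would earn from corresponding solo replications (Theorem 4.2).
2. We determine the largest factor that a cartel can gain under each semivalue. It equals 1 exactly for the replication-robust ones (Theorem 4.3). The Robust Shapley value of [6] also resists cartels (Corollary 4.1).
3. For cartels that merge accounts, we identify the harmless mergers and the optimal bound on the gain from the others (Theorems 5.1 and 5.2).
4. For cartels that submit synthetic data, we find the exact robustness threshold for every cartel size (Theorem 5.3).

All proofs are in the appendix.

## 2 Background

**Cooperative Games.** A game $(N,v)$ consists of $n=|N|$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $S+i$ and $S-i$ for adding and removing a player. The marginal contribution of $i$ to $S$ is $MC_i(S)=v(S+i)-v(S)$.

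**Submodularity.** For a set function $f$, let $f(X\mid Y)=f(X\cup Y)-f(Y)$. If $f$ is monotone and submodular, then $f(X\mid Y)$ is nonnegative, monotone and subadditive in $X$, and nonincreasing in $Y$.

**Solution Concepts.** A *solution concept* in this paper has the form

$$\varphi_i=\sum_{S\subseteq N-i}w_{n,|S|}\,MC_i(S),\qquad w_{n,c}\ge0, \tag{1}$$

with weights given for all $n\ge1$ and $0\le c<n$. We assume no normalisation and no relation between different $n$.

It is a **semivalue**, in the sense of Dubey, Neyman and Weber [4], if

$$w_{n,c}=\int_0^1p^c(1-p)^{n-1-c}\,d\mu(p)$$

for one probability measure $\mu$. Equivalently, draw $p$ from $\mu$, include each other player in $S$ independently with probability $p$, and pay the expectation of $MC_i(S)$. The Shapley value has $\mu$ uniform, the Banzhaf value has $\mu=\delta_{1/2}$, and Leave-one-out has $\mu=\delta_1$. Han et al. use the word semivalue more broadly, for normalised weights that may vary freely with $n$. Theorem 4.1 covers those too.

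## 3 Data Market Game and Cartel Replication

### 3.1 The Market Game

A market consists of a finite set $\Omega$ of records, an accuracy function $f:2^\Omega\to\mathbb R$, and a dataset $D_i\subseteq\Omega$ for each player. Datasets may overlap or be empty. With $D(S)=\bigcup_{i\in S}D_i$, the game is $v(S)=f(D(S))$.

**Assumption 3.1.** The function $f$ is monotone and submodular, and $f(\emptyset)=0$.

Every monotone submodular game is a market: take $\Omega=N$, $D_i=\{i\}$ and $f=v$. The assumptions of [6], submodularity and redundancy of replicas, imply monotonicity. So for attacks that copy whole datasets we assume no more about the game than [6] does. Records let us describe partial copies as well.

### 3.2 Solution Concepts under Added Identities

Let $z_i(c)$ be the average of $MC_i(S)$ over $S\subseteq N-i$ with $|S|=c$. Let $\varphi_i^{\rm tot}(k)$ be the total payoff of $i$ and $k$ new identities that each hold $D_i$. A solution concept is **replication-robust** if $\varphi_i^{\rm tot}(k)\le\varphi_i$ for all markets, players and $k$.

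For each $n$, define vectors indexed by $0\le c<n$:

$$\alpha^k_c=(k+1)\binom{n-1}{c}w_{n+k,c},\qquad \beta_c=\binom{n-1}{c}\big(w_{n+1,c}+w_{n+1,c+1}\big).$$

Write $x\succeq y$ if $\sum_{c\le\ell}x_c\ge\sum_{c\le\ell}y_c$ for all $0\le\ell<n$. The theorem of Han et al. says that replication-robustness is equivalent to

$$\alpha^0\succeq\alpha^k\quad\text{for all }n,k. \tag{2}$$

The next lemma collects the tools behind that theorem, with small additions.

**Lemma 3.1.**

(a) The function $z_i$ is nonnegative and nonincreasing.

(b) We have $\varphi_i^{\rm tot}(k)=\sum_c\alpha_c^kz_i(c)$. If one empty identity is added instead, $i$ receives $\sum_c\beta_cz_i(c)$.

(c) If $x\succeq y$, then $\sum_c x_cz(c)\ge\sum_c y_cz(c)$ for every nonnegative nonincreasing $z$. Conversely, if this inequality holds for every $z_i$ from an $n$-player market, then $x\succeq y$.

(d) If $\alpha^0\succeq\alpha^1$ for all $n$, then $\varphi_i^{\rm tot}(k)\le(k+1)2^{-k}\varphi_i$.

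### 3.3 Cartel Replication

**Definition 3.1 (Copy Attack).** A cartel $C\subseteq N$ opens a finite, possibly empty, set $K$ of new identities. Put $R=C\cup K$, and $D_j=\emptyset$ for $j\in K$. Each $j\in R$ submits a dataset $E_j$ with

$$D_j\subseteq E_j\subseteq D(C).$$

Every other player submits $E_j=D_j$. We write $\Phi_C(D)$ and $\Phi_R(E)$ for the cartel's total payoff before and after the attack.

This allows any sequence of copy operations on the cartel's records. The attack of [6] is the case $C=\{i\}$ with $E_j=D_i$ for all $j\in R$.

## 4 Cartel-Robustness Conditions

### 4.1 Definitions and General Results

**Definition 4.1.** A solution concept is **cartel-robust** if $\Phi_R(E)\le\Phi_C(D)$ for every market and every copy attack.

The outsiders' datasets are arbitrary. Hence a cartel has no reason to copy whatever the other sellers do, even if its members can make side payments.

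**Theorem 4.1 (Main theorem).** For a solution concept (1), the following are equivalent.

(a) It is cartel-robust.

(b) Neither of these attacks is ever profitable: a single player opens one empty identity; or, in a cartel of two, one player copies its dataset to a partner who holds nothing.

(c) For every $n$,

$$\alpha^0\succeq\beta\succeq\alpha^1. \tag{3}$$

Condition (3) splits the case $k=1$ of (2) into two steps: opening an identity and filling it. Its sufficiency rests on the following inequality, which does not involve the weights.

**Lemma 4.1.** Consider a copy attack by a cartel $R\subseteq N$ that opens no identities. Let $g(T)=f(E(T))-f(D(T))$ and $G_t=\sum_{|T|=t}g(T)$. For $R\subseteq R'\subseteq N$ and $0\le t<|N|$,

$$\sum_{j\in R'}\ \sum_{T\subseteq N-j,\ |T|=t}\big(g(T+j)-g(T)\big)\le G_{t+1}-G_t. \tag{4}$$

Moreover, $0\le g(T)\le\sum_{j\in R\setminus T}f(D_j\mid D(T))$ for every $T$.

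We next quantify the cartel's loss. For a copy attack and $a\in C$, let $\Gamma(a)=\{j\in R:D_a\subseteq E_j\}$, and put $\Gamma(X)=\bigcup_{a\in X}\Gamma(a)$. Define

$$r_a=\min_{X\subseteq C,\ a\in X}\big(|\Gamma(X)|-|X|\big)\ge0.$$

By Hall's theorem, $r_a$ is the largest number of extra holders of $D_a$ that can be assigned to $a$ while every member keeps a separate identity containing its data.

**Theorem 4.2.** Under a cartel-robust solution concept, every copy attack satisfies

$$\Phi_R(E)\le\sum_{a\in C}\varphi_a^{\rm tot}(r_a)\le\sum_{a\in C}\frac{r_a+1}{2^{r_a}}\,\varphi_a.$$

Here $\varphi_a^{\rm tot}(r_a)$ refers to the original market with only $a$ replicating.

Both inequalities are equalities for the Banzhaf value when $f$ is additive, the datasets are disjoint and nonempty, and each member makes exact replicas. The factor $(k+1)/2^k$ appears in [6] for a single attacker under the Banzhaf and Robust Shapley values.

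### 4.2 Robustness Properties of Common Solution Concepts

The **cartel ratio** of a solution concept is the least $\lambda$ such that $\Phi_R(E)\le\lambda\,\Phi_C(D)$ for all markets and copy attacks. It is infinite if no such $\lambda$ exists.

**Theorem 4.3.** Let $p_0$ be the smallest point in the support of a semivalue's measure $\mu$. Its cartel ratio is

$$\max\Big\{1,\ \frac{1-p_0}{p_0}\Big\},$$

read as $\infty$ when $p_0=0$. Moreover,

$$\text{replication-robust}\iff\text{cartel-robust}\iff p_0\ge\tfrac12.$$

In particular, the Banzhaf value and Leave-one-out are cartel-robust, while the Shapley value has infinite cartel ratio.

**Discussion.** Outside the semivalues, (3) is strictly stronger than (2). Consider $\varphi_i=z_i(\lfloor n/2\rfloor)$. The vector $\alpha^1$ has at most one nonzero entry, equal to $2\lfloor n/2\rfloor/n\le1$ and located at $c=\lceil n/2\rceil$. So the rule is replication-robust by Lemma 3.1(d).

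Now take four players, of whom two hold the same record of value 1 and two hold nothing. If an empty player replicates once, a holder's payoff rises from $1/3$ to $1/2$. These two players form a profitable cartel using only the attack of [6].

### 4.3 Designing Cartel-Robust Payoff-Allocations

Let $s_{n,c}=c!(n-1-c)!/n!$ be the Shapley weights and $h_n=\lfloor(n-1)/2\rfloor$. The Robust Shapley value of [6] has weights $w_{n,c}=s_{n,\max(c,h_n)}$. It is not a semivalue.

**Corollary 4.1.** A solution concept is cartel-robust if, for all $0\le c<n$,

$$w_{n,c}\ge w_{n+1,c}+w_{n+1,c+1}\quad\text{and}\quad w_{n+1,c+1}\ge w_{n+1,c}.$$

The Robust Shapley value satisfies both inequalities.

## 5 Stronger Attacks

A copy attack leaves each original dataset in place and creates no new records. We now relax each of these restrictions.

### 5.1 Merging Accounts

In a **repackaging**, a cartel $C$ of $m$ players replaces its identities by a finite set $R$. Identity $j\in R$ holds $D(A_j)$, where the sets $A_j\subseteq C$ cover $C$. The **deficiency** of the pattern $(A_j)$ is

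$$d=\max_{X\subseteq C}\big(|X|-|\{j:A_j\cap X\ne\emptyset\}|\big)\in\{0,\dots,m-1\}.$$

For example, merging the members into $m-d$ groups has deficiency $d$. By Hall's theorem, a pattern with $d=0$ gives a copy attack up to renaming identities.

**Theorem 5.1.** Fix a replication-robust semivalue other than the Banzhaf value and Leave-one-out. A pattern is unprofitable in every market if and only if $d=0$.

Some gain from merging is therefore to be expected. The next theorem finds the best possible bound. Let $\rho(m,d)=2^d(m-d)/m$.

**Theorem 5.2.**

(a) Under the Banzhaf value, a repackaging of deficiency $d$ by $m$ players earns at most $\rho(m,d)$ times their original total.

(b) Take any replication-robust rule, linear or not, that is invariant under renaming players. In the market of $m$ players holding one common record, merging into $m-d$ groups earns at least $\rho(m,d)$ times the original total.

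(c) The only cartel-robust solution concepts under which no two players gain by merging are the nonnegative multiples of the Banzhaf value.

A rule cannot usefully avoid (b) by paying the $m$ players nothing. If it pays a lone seller anything, merging into one identity then gains an infinite factor.

### 5.2 Synthetic Data

A **synthesis attack** is defined as in Definition 3.1, with $E_j\subseteq D(C)$ weakened to $f(E_j\mid D(C))=0$. The cartel may thus submit any records that add nothing to its pooled data.

For example, let $f$ be entropy, and let two sellers hold independent fair bits. Their Banzhaf payoffs sum to 2. If they add an identity holding the XOR of the bits, their total becomes $9/4$.

**Theorem 5.3.** A semivalue admits no profitable synthesis attack by a cartel of at most $m$ players if and only if

$$p_0\ge\theta_m:=(m+1)^{-1/m}.$$

Here $\theta_1=1/2$, $\theta_2=1/\sqrt3$, and $\theta_m=1-(1+o(1))(\ln m)/m$. For copying, the threshold is $1/2$ at every cartel size. For synthesis, Leave-one-out is the only semivalue that resists all cartels.

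## 6 Related Work

Agarwal et al. [1] address replication by reducing the payoffs of similar sellers. The closest work is that of Han et al. [6, 7], from which we take the averages $z_i(c)$ and the prefix-sum method. Lee et al. [10] defend group valuations against shell companies. Burnat and Davidson [2] obtain guarantees for a single provider by clustering submissions using external evidence. Our guarantees concern unmodified payoffs and the joint payoff of many providers.

Collusion has long been studied in cooperative games. Lehrer [11] and Haller [5] showed that the Banzhaf value is neutral to two-player mergers and association agreements. Theorem 5.2(c) is a variant of their characterisations. Segal [14] studies inclusion contracts, in which one player may use another's resource, under random-order values. Cho and Ju [3] ask for exact neutrality when a group pools access to its resources. Copy attacks extend these forms of sharing to arbitrary patterns, partial datasets and false names.

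Knudsen and Østerdal [9] and Mazorra and Della Penna [13] prove impossibility results for merging and splitting. The halving argument in Theorem 5.2(b) is adapted from [13]. Our addition is the matching upper bound for all markets and patterns.

The proofs use the standard self-bounding inequality for submodular functions (see [15]) and Hall's theorem with its deficiency form (see [12]). The pruning step in Theorem 4.2 adapts Lovász's argument for bipartite graphs with positive surplus [12, Section 1.3] to vertex-dependent surpluses. Submodularity as a model of accuracy is discussed in [6, 8].

## 7 Conclusions

Robustness against all copying within cartels is decided by two prefix-sum comparisons for each market size. For semivalues, it follows from robustness against one seller making one replica. Merging and synthetic data behave differently, and we gave sharp bounds for both.

The results assume nonnegative weights and exact submodularity. They do not cover a cartel that obtains records held only by outsiders.

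## Appendix A: Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** (a) Take a uniformly random ordering of $N-i$. Then $z_i(c)$ is the expected marginal contribution of $i$ to the first $c$ players. For each ordering, this contribution is nonnegative and nonincreasing in $c$.

(b) Each of the $k+1$ replicas contributes $MC_i(S)$ to $S\subseteq N-i$, and nothing to a coalition containing another replica. If an empty identity $e$ is added, $i$ contributes $MC_i(S)$ to both $S$ and $S+e$.

(c) Every nonnegative nonincreasing $z$ is a nonnegative combination of the vectors $\mathbf 1[c\le\ell]$. Each of these vectors equals $z_i$ in the game $v(S)=\min(|S|,\ell+1)$.

(d) By (a)–(c), in every market a player who replicates once receives at most half its previous payoff on each of its two identities. Apply this $k$ times, and use that all replicas are paid equally. ∎

### A.2 Proofs for Section 4.1

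**Proof of Lemma 4.1.** Define

$$a_j(T)=f(E(T))-f(E(T-j)\cup D_j)\qquad(j\in T),$$

$$b_j(T)=f(D_j\mid D(T))-f(D_j\mid E(T))\qquad(j\notin T).$$

Both are nonnegative, as is $g$. Expanding the definitions gives, for $j\notin T$,

$$g(T+j)-g(T)=a_j(T+j)-b_j(T). \tag{5}$$

We claim that for every $T$,

$$\sum_{j\in T}a_j(T)\ \le\ g(T)\ \le\sum_{j\in R\setminus T}b_j(T). \tag{6}$$

*Left inequality.* The function $u(S)=f(E(S)\cup D(T))$ is submodular on subsets of $T$. Since $D(T-j)\subseteq E(T-j)$, we have $a_j(T)=u(T)-u(T-j)$. Order $T$. By submodularity, $a_j(T)$ is at most the increment of $u$ when $j$ joins its predecessors. These increments sum to $u(T)-u(\emptyset)=g(T)$.

*Right inequality.* For $j\in R\setminus T$, put $X_j=D_j\cap E(T)$. Since $D(T)\cup X_j\subseteq E(T)$ and $X_j\subseteq D_j$,

$$f(D_j\mid E(T))\le f(D_j\mid D(T)\cup X_j)=f(D_j\mid D(T))-f(X_j\mid D(T)).$$

Thus $b_j(T)\ge f(X_j\mid D(T))$. Every record of $E(T)\setminus D(T)$ lies in $D(R)\setminus D(T)$, and so in some $X_j$. Subadditivity gives

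$$\sum_{j\in R\setminus T}f(X_j\mid D(T))\ge f(E(T)\mid D(T))=g(T).$$

This proves (6).

Now sum (5) over $j\in R'$ and $T\subseteq N-j$ with $|T|=t$. By (6) and nonnegativity, the $a$-terms total at most $G_{t+1}$ and the $b$-terms total at least $G_t$. This is (4). The final claim follows from (6) and $b_j(T)\le f(D_j\mid D(T))$. ∎

**Proof of Theorem 4.1.** The implication (a)⇒(b) is immediate.

(b)⇒(c). In any $n$-player market, let $i$ first open an empty identity and then copy $D_i$ to it. An empty identity is paid nothing. So the successive totals are

$$\sum_c\alpha_c^0z_i(c),\qquad\sum_c\beta_cz_i(c),\qquad\sum_c\alpha_c^1z_i(c).$$

By (b), this sequence is nonincreasing. Lemma 3.1(c) gives (3).

(c)⇒(a). First add the identities in $K$ one at a time with empty datasets. Since $\alpha^0\succeq\beta$ for every market size, no payoff increases. It remains to treat an attack by $R$ that opens no identities.

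Let the market now have $n+1$ identities. If $n=0$ nothing can change, so assume $n\ge1$. We have $G_0=0$. Also $G_{n+1}=0$, because the attack does not change the union of all datasets.

Apply (4) with $R'$ equal to the set of all identities. Its left side is $(t+1)G_{t+1}-(n+1-t)G_t$, so

$$t\,G_{t+1}\le(n-t)\,G_t.$$

Taking $t=c+1$ shows that the nonnegative sequence

$$y_c=G_{c+1}\Big/\binom{n-1}{c},\qquad0\le c<n,$$

is nonincreasing.

The attack changes $MC_j(T)$ by $g(T+j)-g(T)$. Apply (4) with $R'=R$, multiply by $w_{n+1,t}\ge0$, and sum over $t$. The cartel's gain is at most

$$\sum_{t=0}^{n}w_{n+1,t}(G_{t+1}-G_t)=\sum_{c=0}^{n-1}(w_{n+1,c}-w_{n+1,c+1})\,G_{c+1}. \tag{7}$$

The right side equals $\sum_c(\alpha_c^1-\beta_c)y_c$. This is nonpositive by $\beta\succeq\alpha^1$ and Lemma 3.1(c). ∎

**Proof of Theorem 4.2.** View $\Gamma$ as a bipartite graph between $C$ and $R$.

*Step 1: pruning.* Choose an edge-minimal subgraph $\Gamma'$ such that $\sigma(X):=|\Gamma'(X)|-|X|$ satisfies

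$$\sigma(X)\ge r_b\quad\text{whenever }b\in X\subseteq C. \tag{8}$$

The graph $\Gamma$ itself satisfies (8), so $\Gamma'$ exists. The function $\sigma$ is submodular and nonnegative. We claim that $|\Gamma'(a)|=r_a+1$ for every $a\in C$.

Some set containing $a$ has $\sigma=r_a$, by (8) and $\Gamma'\subseteq\Gamma$. Let $X_0$ be an inclusion-minimal such set.

Fix $e\in\Gamma'(a)$. Deleting the edge $ae$ violates (8). So there are $X_1\ni a$ and $b\in X_1$ with $\sigma(X_1)=r_b$ and $e\notin\Gamma'(X_1-a)$. Then

$$\sigma(X_0\cap X_1)\le r_a+r_b-\sigma(X_0\cup X_1)\le r_a.$$

By (8) and minimality, $X_0\subseteq X_1$. Hence $e\notin\Gamma'(X_0-a)$.

This holds for all $e\in\Gamma'(a)$, so

$$r_a=\sigma(X_0)=\sigma(X_0-a)+|\Gamma'(a)|-1\ge|\Gamma'(a)|-1.$$

The reverse inequality is (8) for $X=\{a\}$.

*Step 2: removing the other copies.* Put $E'_j=\bigcup_{a:\,j\in\Gamma'(a)}D_a$ for $j\in R$, and leave the outsiders unchanged. Then $E'_j\subseteq E_j\subseteq D(C)=E'(R)$ for $j\in R$. So $E$ is a copy attack on $E'$, and $\Phi_R(E)\le\Phi_R(E')$.

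*Step 3: comparison with solo replication.* Fix $a\in C$. For $X\subseteq C-a$, Step 1 gives

$$|\Gamma'(X)\setminus\Gamma'(a)|=|\Gamma'(X+a)|-(r_a+1)\ge|X|.$$

By Hall's theorem there is an injection $\pi:C-a\to R\setminus\Gamma'(a)$ with $\pi(b)\in\Gamma'(b)$.

Define datasets $F^a$ on the same identities as follows. Identities in $\Gamma'(a)$ hold $D_a$, each $\pi(b)$ holds $D_b$, outsiders are unchanged, and all others hold nothing. Up to renaming, this is the market in which $a$ alone replicates $r_a$ times, with some empty identities added. Since empty identities raise no payoff,

$$\Phi_{\Gamma'(a)}(F^a)\le\varphi_a^{\rm tot}(r_a).$$

We also have $F^a_j\subseteq E'_j$ for all $j$. Hence, for $j\in R$ and $T\not\ni j$,

$$f(E'_j\mid E'(T))\le\sum_{a:\,j\in\Gamma'(a)}f(D_a\mid E'(T))\le\sum_{a:\,j\in\Gamma'(a)}f(F^a_j\mid F^a(T)).$$

Multiplying by the weights and summing over $T$ and $j$ gives $\Phi_R(E')\le\sum_a\Phi_{\Gamma'(a)}(F^a)$. This proves the first inequality. The second is Lemma 3.1(d). ∎

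### A.3 Proofs for Sections 4.2 and 4.3

The lower bounds use the following construction.

**Lemma A.1.** Let $A,B$ be disjoint finite sets. Let $u:2^A\to[0,1]$ be monotone and submodular with $u(\emptyset)=0$, and let $h:2^B\to\{0,1\}$ be nonincreasing. Then

$$f(Y)=y(2|B|-y)+u(Y\cap A)\,h(Y\cap B),\qquad y=|Y\cap B|,$$

satisfies Assumption 3.1 on $A\cup B$.

*Proof.* Adding a record of $A$ does not decrease $f$. Adding a record of $B$ raises the first term by at least 1 and lowers the second by at most 1. So $f$ is monotone.

The second difference in two records of $A$ is nonpositive by submodularity of $u$. For one record of each set, it is an increment of $u$ times an increment of $h$, hence nonpositive. For two records of $B$, it is at most $-2+1$. ∎

Let $\pi_M(p)=\Pr[\mathrm{Bin}(M,p)\le\tau M]$. If $\tau$ is not an atom of $\mu$, then $\pi_M(p)\to\mathbf 1[p<\tau]$ for $\mu$-almost every $p$. If $\tau>p_0$, then $\mu([0,\tau))>0$.

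**Proof of Theorem 4.3.** Semivalues satisfy $w_{n,c}=w_{n+1,c}+w_{n+1,c+1}$. Thus $\beta=\alpha^0$, and empty identities change no payoff. Replication-robustness gives $\alpha^0\succeq\alpha^1$ by Lemma 3.1, and hence cartel-robustness by Theorem 4.1. The converse is immediate. It remains to compute the ratio, which is at least 1 because a cartel may do nothing.

*Upper bound.* First let $\mu=\delta_p$ and $q=1-p$. For $p\ge1/2$ the weights are nondecreasing in $c$, so (7) is nonpositive.

The bound (7) needs only nonnegative weights. For $0<p<1/2$, it shows that the gain is at most

$$\Big(\frac1p-\frac1q\Big)\sum_{t=1}^{n}p^tq^{n+1-t}G_t=\Big(\frac qp-1\Big)\sum_{t=1}^nw_{n+1,t}G_t.$$

By the final claim of Lemma 4.1, the last sum is at most $\Phi_C(D)$. Hence $\Phi_R(E)\le(q/p)\Phi_C(D)$. Since $(1-p)/p$ decreases in $p$, integration gives the upper bound whenever $p_0>0$.

*Lower bound.* Suppose $p_0<1/2$, and choose a non-atom $\tau\in(p_0,1/2)$. One attacker holds a set $A$ of $M$ records. Each of $M$ outsiders holds its own record, and these records form $B$. Put $s=\lceil\tau M\rceil$, and apply Lemma A.1 with

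$$u(X)=\min(|X|,s)/s,\qquad h(Y)=\mathbf 1[|Y|\le\tau M].$$

The attacker's original payoff is $\int\pi_M\,d\mu$, which tends to $\mu([0,\tau))$.

Let the attacker open $M$ identities, one for each record of $A$. Such an identity contributes $1/s$ when the original identity is absent, fewer than $s$ other new identities are present, and at most $\tau M$ outsiders are present. The new identities therefore earn

$$\int\frac Ms(1-p)\Pr[\mathrm{Bin}(M-1,p)<s]\,\pi_M(p)\,d\mu\ \longrightarrow\ \int_{[0,\tau)}\frac{1-p}{\tau}\,d\mu,$$

by bounded convergence. The ratio is thus at least $(1-\tau)/\tau$. Let $\tau\downarrow p_0$ through non-atoms. ∎

**Proof of Corollary 4.1.** The two inequalities give $\alpha^0_c\ge\beta_c\ge\alpha^1_c$ for every $c$, and hence (3).

The sequence $s_{n,c}$ is minimal at $c=h_n$ and nondecreasing afterwards. So the Robust Shapley weights are nondecreasing in $c$.

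For the other inequality, use $s_{n,c}=s_{n+1,c}+s_{n+1,c+1}$. If $c\ge h_{n+1}$, this identity gives equality. If $c<h_{n+1}$, put $c'=\max(c,h_n)$. Then

$$w_{n+1,c}+w_{n+1,c+1}=2\min_ts_{n+1,t}\le s_{n+1,c'}+s_{n+1,c'+1}=w_{n,c}.\qquad∎$$

### A.4 Proofs for Section 5

We use the deficiency form of Hall's theorem [12]. Join $a\in C$ to $j\in R$ when $a\in A_j$. Then a maximum matching has size $m-d$.

**Proof of Theorem 5.1.** If $d=0$, rename each matched identity after its member. The result is a copy attack, which is unprofitable by Theorem 4.3.

If $d>0$, choose $X\subseteq C$ that meets only $x'<|X|$ of the sets $A_j$. These sets cover $C$, so $x'\ge1$. Give the members of $X$ one common record of value 1, and give everyone else nothing.

When $x$ identities hold this record, their total payoff is $t(x)=x\int(1-p)^{x-1}d\mu$. We have

$$t(x)-t(x+1)=\int(1-p)^{x-1}\big((x+1)p-1\big)\,d\mu.$$

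By Theorem 4.3, $\mu$ is supported on $[1/2,1]$, where the integrand is nonnegative. It vanishes only at $p=1/2$ when $x=1$, and only at $p=1$ when $x\ge2$. Since $\mu\notin\{\delta_{1/2},\delta_1\}$, the function $t$ is strictly decreasing. So $t(x')>t(|X|)$. ∎

**Proof of Theorem 5.2.** (a) Let $R_0$ be the set of $s=m-d$ identities in a maximum matching. An unmatched member lies in some $A_j$, and $j\in R_0$ by maximality. So the identities in $R_0$ jointly hold $D(C)$. Adding the identities of $R\setminus R_0$ is then a copy attack, which cannot raise the total. It suffices to bound the total $B$ in the market where the cartel has only the identities $R_0$.

Write $E$ for the datasets of that market. Let $U$ be a uniformly random subset of all its identities, and put $L=\mathbb E\,f(D(C)\mid E(U))$. Each $j\in R_0$ receives $2\,\mathbb E f(E_j\mid E(U))\le2L$. Hence $B\le2sL$.

Now add $d$ identities that each hold $D(C)$, and match them to the unmatched members. The result is, up to renaming, a copy attack on the original market.

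Once one added identity is present, no other cartel identity contributes anything. So the payoffs of $R_0$ are multiplied by $2^{-d}$, and each added identity receives $2^{1-d}L$. Cartel-robustness gives

$$\Phi_C(D)\ge2^{-d}(B+2dL)\ge2^{-d}\Big(1+\frac ds\Big)B=\frac{B}{\rho(m,d)}.$$

(b) Let $u_x$ be each player's payoff in the market of $x$ players holding the common record. Replication-robustness gives $u_x\ge2u_{x+1}$. Therefore

$$(m-d)u_{m-d}\ge(m-d)2^du_m=\rho(m,d)\,mu_m.$$

(c) Multiples of the Banzhaf value qualify, since $\rho(2,1)=1$.

Conversely, merging two exact replicas undoes a replication. If this is never profitable, Lemma 3.1 gives $\alpha^1\succeq\alpha^0$. With (3), this forces $\alpha^0=\beta=\alpha^1$. Hence $w_{n+1,c}=w_{n+1,c+1}=w_{n,c}/2$ for all $0\le c<n$, and so $w_{n,c}=2^{1-n}w_{1,0}$. ∎

**Proof of Theorem 5.3.** The sequence $\theta_m$ is increasing because $\ln(1+x)/x$ is decreasing.

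*Sufficiency.* By integration, it suffices to treat $\mu=\delta_p$ with $p\ge\theta_m$. Open all new identities with empty datasets, which changes no payoff. Then replace $D_j$ by $E_j$ for one identity $j\in R$ at a time. We show that no step raises the cartel's total.

Let $H$ denote the datasets just before the step for $j$. For $T\not\ni j$, put

$$h(T)=f(E_j\mid H(T)\cup D_j).$$

The step adds $h(T)$ to $v(T+j)$ and leaves $v(T)$ unchanged. The function $h$ is nonnegative and nonincreasing. It vanishes when $T$ contains $C'=C-j$, because then $H(T)\cup D_j\supseteq D(C)$. Let $s=|C'|\le m$. If $s=0$, then $h=0$ and nothing changes, so assume $s\ge1$.

Let $\eta(u)$ be the expectation of $h(U)$ for the following random set $U$. Independently, it contains each member of $C'$ with probability $u$, and each other identity except $j$ with probability $p$.

Identity $j$ gains $\eta(p)$. The payoff of any other identity $l$ changes by $p\,\mathbb E[h(U+l)-h(U-l)]\le0$, evaluated at $u=p$. Over $l\in C'$, these changes sum to $p\eta'(p)$. So the cartel gains at most $\eta(p)+p\eta'(p)$.

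Since $h$ is nonincreasing, $-\eta'(u)$ is a nonnegative combination of the polynomials $u^t(1-u)^{s-1-t}$ with $0\le t<s$. Therefore

$$-\eta'(u)\le(u/p)^{s-1}\big(-\eta'(p)\big)\qquad(p\le u\le1).$$

Integrating and using $\eta(1)=0$ gives

$$\eta(p)\le\frac{p^{-s}-1}{s}\big(-p\eta'(p)\big)\le-p\eta'(p).$$

The last step holds because $p\ge\theta_s$ means $p^{-s}\le s+1$. So the gain is nonpositive.

*Necessity.* Suppose $p_0<\theta_m$, and choose a non-atom $\tau\in(p_0,\theta_m)$. Take $m$ cartel members and $M$ outsiders, each holding its own record, and let $B$ be the set of these records. Let $A=\{x\}$, where nobody holds $x$, and put $u(\{x\})=1$.

Set $h(Y)=1$ exactly when $Y$ misses at least one cartel record and contains at most $\tau M$ outsider records. Lemma A.1 gives a market with $f(\{x\}\mid D(C))=0$.

Let the cartel open one identity holding $x$. Under $\delta_p$, this identity earns $(1-p^m)\pi_M(p)$, and each member loses $p^m\pi_M(p)$. The total gain is

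$$\int\big(1-(m+1)p^m\big)\pi_M(p)\,d\mu\ \longrightarrow\ \int_{[0,\tau)}\big(1-(m+1)p^m\big)\,d\mu>0.$$

So the attack is profitable for large $M$. ∎
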